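\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{dis}{Discussion}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Distance-Based Formation Control and Target Tracking\\ with Link Delays: A Logarithmic Law\\ for Small Disturbances in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately $N$ agents in the plane can hold a rigid formation when information needs time to cross each link. The agents sample synchronously, messages of any size travel one link per step, and an unknown drift moves each agent and the target by at most $\delta$ per step. For every infinitesimally rigid formation, we construct a distance-based controller that uses exact ranges and approximate bearings, and whose distance and tracking errors are ultimately bounded by $C\delta\ln N$. The constant $C$ is absolute. The drift and the initial error must be small, and the singular values of the rigidity matrix enter only through this smallness condition. The logarithm is optimal: on long, well-shaped triangulated formations, every deterministic controller that uses relative positions and leaves the undisturbed formation at rest has a worst-case error of this order. The proposed controller is nonsmooth, and in general it has to be. On an explicit minimally rigid mesh, the optimal small-signal gain has order $\ln N$, whereas every distance-based controller that is differentiable at the equilibrium has gain at least $cN^{1/4}$. The exponent $1/4$ is sharp among minimally rigid formations with bounded edge lengths and separated agents.
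\end{abstract}

\begin{IEEEkeywords}
Formation control, rigidity, communication delay, fundamental limitations, nonsmooth control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istance-based} formation control maintains the shape of a group of agents through the edge lengths of a rigid graph \cite{survey,krick}. Unlike displacement-based control, it needs no common sense of direction. Its guarantees are usually expressed through the smallest nonzero singular value $\underline\sigma$ of the rigidity matrix, which can be very small in a large formation.

Aryankia and Selmic \cite{AS} study formation control and target tracking for second-order agents with unknown nonlinear dynamics, disturbances and state delays. The radius of their ultimate bound is at least $\sqrt{N/(2k_v\underline\sigma)}$, where $k_v$ is a control gain, and they reduce it by raising the gains. Prescribed-performance designs \cite{mehdifar,schaa} also obtain small errors from high gain acting on undelayed measurements. Delay in the communication links, which \cite{AS} leaves for future work, rules out this remedy. One then needs to know whether the dependence on $N$ and $\underline\sigma$ belongs to the problem or only to the controller.

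Such questions are well studied when the regulated quantities are differences of scalars. Scaling laws for linear feedback on lattices are given in \cite{bamieh}. In \cite{farnam}, the finite speed of information is used to rule out string stability for chains of double integrators with homogeneous nonlinear controllers and only relative measurements. The closest results concern gradient clock synchronization. Fan and Lynch \cite{fan} showed that the offset between neighboring clocks must grow with the network diameter $D$, and Lenzen, Locher and Wattenhofer \cite{llw} proved that its optimal order is $\log D$; see \cite{lenzen} for recent refinements. These algorithms compare each clock with the neighbors that are furthest ahead and furthest behind, so they rely on the order of the real line. Distance constraints have no such order. A piece of a minimally rigid framework can have many independent flexes, all invisible to its range sensors, and it can amplify a length error like a lever.

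In this paper, the objective is to find the order of the best achievable error for rigid formations in the plane. We use a sampled model with a known bound on the link delays, no limit on message size, and a drift of at most $\delta$ per step. The main contributions are:

(i) For every infinitesimally rigid formation, a distance-based controller achieves the ultimate bound $C\delta\ln N$, with $C$ absolute, when the ranges are exact and the drift and initial error are below a threshold that depends on the formation (Theorem~\ref{thm:upper}). It tolerates bearing errors of order $1/\ln N$ and does not need to know $\delta$ or the velocity of the target. With range errors as large as $\delta$, the bound depends on $\underline\sigma$ only logarithmically.

(ii) On well-shaped triangulated formations that contain a long segment, no deterministic controller that leaves the undisturbed formation at rest improves on this order (Theorem~\ref{thm:lower}). This holds even with exact relative positions, a common compass and unlimited speed.

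(iii) On an explicit minimally rigid mesh, every distance-based controller that is differentiable at the equilibrium has small-signal gain at least $cN^{1/4}$, although the optimum has order $\ln N$ (Theorem~\ref{thm:smooth}). This covers gradient laws and their smooth dynamic extensions. For minimally rigid formations with bounded edges and separated agents, the exponent cannot be increased (Theorem~\ref{thm:linear}).

To our knowledge, (i) is the first bound for general rigid formations with link delays that is logarithmic in $N$ and has a constant independent of $\underline\sigma$. It is known that nonlinear feedback can improve on linear feedback in peak-to-peak control \cite{stoorvogel}; (iii) shows that in formations the gap can be exponential.

Several tools are borrowed. Averaging the solutions of local convex programs comes from local approximation algorithms \cite{floreen}, and telescoping the volume ratios of balls comes from \cite{frt}. Our splitting of signals into time scales is a discrete Calder\'on reproducing formula. The proof of (ii) adapts the multiscale adversary of \cite{fan,llw}.

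\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

We identify the plane with $\mathbb C$ and write $\ii$ for the imaginary unit. For a vector, $\|\cdot\|$ is the largest modulus of an entry and $\|\cdot\|_2$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

The desired formation is a framework $(G,q)$, where $G=(V,E)$ is an undirected graph on $V=\{1,\dots,N\}$, $N\ge3$, and $q_1,\dots,q_N$ are distinct points with $q_1=0$. Let
\[
d_{ij}=|q_i-q_j|,\qquad \ell=\max_{ij\in E}d_{ij},\qquad s_0=\min_{i\ne j}d_{ij}.
\]
Let $m$ maximize $|q_m|$, so that $\ell\le2|q_m|$. We write $\dist$ for the graph distance, $D$ for the diameter of $G$, and $B(i,s)=\{j:\dist(i,j)\le s\}$.

For $x\in\mathbb C^N$, the normalized rigidity matrix $\bar R$ acts by
\[
(\bar Rx)_{ij}=d_{ij}\re\zeta_{ij}(x)\quad(ij\in E),\qquad\text{where}\quad \zeta_{ij}(x)=\frac{x_i-x_j}{q_i-q_j}.
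\]
We assume throughout that $(G,q)$ is \emph{infinitesimally rigid}, that is, $\ker\bar R=\{a\mathbf 1+\ii\omega q:a\in\mathbb C,\ \omega\in\mathbb R\}$. It is \emph{minimally rigid} if also $|E|=2N-3$, in which case the rows of $\bar R$ are independent. The smallest nonzero singular value of $\bar R$ is $\underline\sigma$.

Let $\mathcal X=\{x:\im\zeta_{m1}(x)=0\}$, and let $\kappa$ be the least constant such that
\begin{equation}\label{eq:kappa}
|\zeta_{ij}(x)|\le\kappa\|\bar Rx\|\qquad\text{for all }x\in\mathcal X\text{ and all }i\ne j .
\end{equation}

\begin{lemma}\label{lem:kappa}
One has $1/\ell\le\kappa\le2\sqrt{2|E|}/(s_0\underline\sigma)$.
\end{lemma}
\begin{IEEEproof}
For the lower bound take $x=q$. For the upper bound write $x=x^\perp+a\mathbf 1+\ii\omega q$ with $x^\perp$ orthogonal to $\ker\bar R$. Then $|\zeta_{ij}(x^\perp)|\le\sqrt2\|x^\perp\|_2/s_0\le\sqrt{2|E|}\,\|\bar Rx\|/(s_0\underline\sigma)$. Moreover, $\zeta_{ij}(x)=\zeta_{ij}(x^\perp)+\ii\omega$, and $\omega=-\im\zeta_{m1}(x^\perp)$ for $x\in\mathcal X$.
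\end{IEEEproof}

To include target tracking, let $Hx=(\bar Rx,x_1)$. We index the last, complex-valued row by the loop $11$, and write vectors indexed by the rows as $\beta=(\beta_E,\beta_{11})$. Every row has the form
\begin{equation}\label{eq:row}
(Hx)_{ij}=H'_{ij}x_i+H''_{ij}x_j ,
\end{equation}
with real-linear maps $H'_{ij},H''_{ij}$ of norm at most one. The kernel of $H$ is the real line spanned by $\ii q$. The map $\Gamma x=x-\ii\,(\im\zeta_{m1}(x))\,q$ takes values in $\mathcal X$ and satisfies $H\Gamma=H$ and $\|\Gamma x\|\le3\|x\|$.

Two classical results are used in Section~\ref{sec:smooth}.

\begin{lemma}[Kadec--Snobar \cite{kadec}]\label{lem:ks}
Every $k$-dimensional subspace of a real normed space is the range of a linear projection of norm at most $\sqrt k$.
\end{lemma}

\begin{lemma}[van der Corput; see Chapter VIII of \cite{stein}]\label{lem:vdc}
Let $\Phi$ and $a$ be smooth on a compact interval, with $\Phi$ real and $|\Phi''|\ge\Lambda>0$. Then $|\int e^{\ii\Phi}a|\le C\Lambda^{-1/2}(\sup|a|+\int|a'|)$.
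\end{lemma}

\subsection{Problem Formulation}

The agents sample at common instants, a time $\tau$ apart, which we number $t=0,1,\dots$. Their positions $p_i$ and the position $p_0$ of the target obey
\begin{equation}\label{eq:plant}
p_i(t+1)=p_i(t)+u_i(t)+w_i(t),\qquad p_0(t+1)=p_0(t)+w_0(t),
\end{equation}
where $u_i$ is the control. Remark~\ref{rem:second} reduces second-order agents with unknown dynamics to this model. Agent $1$ is the leader. The errors are
\[
e_{ij}=|p_i-p_j|-d_{ij},\qquad e_0=p_1-p_0,\qquad \Err=\max\Big\{|e_0|,\ \max_{ij\in E}|e_{ij}|\Big\}.
\]

\begin{assumption}\label{as:drift}
The drifts satisfy $|w_i(t)|\le\delta$ for $0\le i\le N$, and are otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{as:delay}
All agents know $(G,q)$. Each edge carries time-stamped messages of any size, with an unknown delay of at most $\tau$. Since the delays may all equal $\tau$, data held by agent $j$ at step $s$ are regarded as \emph{available} to agent $i$ from step $s+\dist(i,j)$ on.
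\end{assumption}

Our controller uses the following sensors.

\begin{assumption}\label{as:sense}
For each edge $ij$, one endpoint measures a real number $y_{ij}$ with $|y_{ij}-e_{ij}|\le\epsilon$. From the bearing of one fixed neighbor $j$, each agent $i$ obtains a unit complex number $o_i$ within distance $\theta$ of $\zeta_{ij}(p)/|\zeta_{ij}(p)|$ (with $o_i=1$ if $p_i=p_j$). The leader measures $y_{11}$ with $|y_{11}-\bar o_1e_0|\le\epsilon+\theta|e_0|$.
\end{assumption}

Thus $o_i$ is agent $i$'s estimate of the orientation of the formation. It will be used only to convert vectors to and from the agent's own positively oriented frame, so no compass is required.

The lower bounds allow much more information. A \emph{protocol} is any deterministic rule that gives $u_i(t)$ as a function of the exact vectors $p_k(s)-p_j(s)$ for $jk\in E$, and $e_0(s)$ for $j=1$, over all $j$ and $s$ with $0\le s\le t-\dist(i,j)$. We require only that $u\equiv0$ on the \emph{rest trajectory} $p\equiv q$, $p_0\equiv0$. The \emph{worst-case error} of a protocol is
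\[
J(\delta)=\sup\{\Err(t):\ t\ge0,\ p(0)=q,\ p_0(0)=0,\ w\text{ satisfies Assumption~\ref{as:drift}}\}.
\]
By the \emph{small-signal gain} we mean the ratio $J(\delta)/\delta$ as $\delta\to0$.

A protocol is \emph{distance-based} if $u_i(t)=0$ whenever all the errors $e_{jk}(s)$ and $e_0(s)$ in the data available to $i$ vanish. It may use bearings in any way. A protocol is \emph{differentiable} if each $u_i(t)$, as a function of the positions up to step $t$, is differentiable at the rest trajectory. The gradient law $u_i=-k_v\sum_{j:\,ij\in E}e_{ij}(p_i-p_j)/|p_i-p_j|$, on which the backstepping design of \cite{AS} is built, has both properties.

\section{Formation Control over Delayed Links}

\subsection{Control Algorithm Design}

Inverting $\bar R$ requires global information and amplifies errors by $1/\underline\sigma$. The design avoids both costs by using one fact: the length changes accumulated over $r$ steps were caused by a displacement of size $O(r\delta)$. In $O(r)$ steps, the agents in a ball of radius $r$ can find some displacement of that size which explains their data. Different balls may find entirely different explanations. Blending them over a distance $r$ nevertheless changes an edge by only about $r\delta/r=\delta$, and there are logarithmically many dyadic scales.

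For $r=2^k$, define the blending weights
\[
\phi^k_a(i)=\frac1r\sum_{s=r}^{2r-1}\frac{\mathbf 1[a\in B(i,s)]}{|B(i,s)|},\qquad
\gamma_k(i,j)=\sum_{a\in V}|\phi^k_a(i)-\phi^k_a(j)| .
\]
The weights are nonnegative, sum to one over $a$, and vanish unless $\dist(a,i)\le2r-1$.

\begin{lemma}\label{lem:weights}
If $\dist(i,j)\le1$, then $\sum_{k\ge0}2^k\gamma_k(i,j)\le4\ln N$.
\end{lemma}
\begin{IEEEproof}
Both $B(i,s)$ and $B(j,s)$ contain $B(i,s-1)$ and lie in $B(i,s+1)$. Hence the $\ell^1$ distance between the uniform distributions on them is at most
\[
2\Big(1-\frac{|B(i,s-1)|}{|B(i,s+1)|}\Big)\le2\ln\frac{|B(i,s+1)|}{|B(i,s-1)|}.
\]
Each $s\ge1$ belongs to exactly one dyadic range, and the sum over $s$ telescopes.
\end{IEEEproof}

For $B\subset V$, let $H_B$ and $\beta_B$ be the restrictions of $H$ and $\beta$ to the rows with both ends in $B$. Given $\beta$, $r=2^k$ and $a\in V$, take $B=B(a,2r)$ and let $z^a\in\mathbb C^B$ minimize
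\begin{equation}\label{eq:local}
\max\Big\{\frac{\|z\|}{5r},\ \frac{\|H_Bz-\beta_B\|}{2}\Big\}.
\end{equation}
Here and below, we choose the minimizer of least Euclidean norm, which is unique by convexity. Set
\begin{equation}\label{eq:blend}
Z_k(\beta)_i=\sum_a\phi^k_a(i)\,z^a_i .
\end{equation}
This entry depends only on rows whose ends are within distance $4r$ of $i$.

\begin{lemma}\label{lem:blend}
Let $\beta=HW+\nu$ with $\|W\|\le5r\Delta$ and $\|\nu\|\le2\Delta$. Then $\|Z_k(\beta)\|\le5r\Delta$, and every row satisfies
\[
|(HZ_k(\beta)-\beta)_{ij}|\le2\Delta+5r\Delta\,\gamma_k(i,j).
\]
\end{lemma}
\begin{IEEEproof}
The restriction of $W$ is a competitor in \eqref{eq:local}, so $\|z^a\|\le5r\Delta$ and $\|H_Bz^a-\beta_B\|\le2\Delta$. This gives the first claim. If $\phi_a^k(i)$ or $\phi_a^k(j)$ is nonzero, then $i,j\in B(a,2r)$. By \eqref{eq:row},
\begin{equation}\label{eq:comm}
(HZ_k(\beta)-\beta)_{ij}=\sum_a\phi^k_a(i)\,(Hz^a-\beta)_{ij}+H''_{ij}\sum_a\big(\phi^k_a(j)-\phi^k_a(i)\big)z^a_j ,
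\end{equation}
which gives the second.
\end{IEEEproof}

Fix an integer $K\ge1$ with $2^K\ge D$. This is the only design parameter. Put
\begin{equation}\label{eq:param}
L=K+\ln N,\qquad T=2^{K+3},\qquad \lambda=\max\{1,\ 2^{-K}\kappa|q_m|\}.
\end{equation}
At the coarsest scale we use a global map: $Z_*(\beta)$ is the $z\in\mathcal X$ with $z_1=\beta_{11}$ that minimizes $\|\bar Rz-\beta_E\|$.

The time scales are separated by the delayed moving averages
\[
(A_kf)(t)=2^{-k}\sum_{s=3\cdot2^k}^{4\cdot2^k-1}f(t-s).
\]
They commute, and $A_0^2$ is a delay of six steps. With $r=2^k$, they satisfy
\begin{gather}
\sum_{k=0}^{K-1}(A_k+A_{k+1})(A_k-A_{k+1})+A_K^2=A_0^2,\label{eq:calderon}\\
(A_kf)(t+1)-(A_kf)(t)=\big[f(t+1-3r)-f(t+1-4r)\big]/r.\label{eq:incr}
\end{gather}
For a signal $b(t)$ indexed by the rows of $H$, define the drift estimate
\begin{equation}\label{eq:est}
\hat X=\sum_{k=0}^{K-1}(A_k+A_{k+1})\,Z_k\big((A_k-A_{k+1})b\big)+A_K\,Z_*(A_Kb),
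\end{equation}
where $Z_k$ and $Z_*$ act at each step separately.

\begin{lemma}\label{lem:est}
Suppose that $b(s)=HX(s)+\nu(s)$, and let
\[
\mu(s)=\max\big\{\|X(s+1)-X(s)\|,\ |\nu_{11}(s)|,\ \lambda\|\nu_E(s)\|\big\}.
\]
If $\mu(s)\le\Delta$ for $t-T\le s<t$, then
\begin{equation}\label{eq:estbound}
\|H(X(t)-\hat X(t))\|\le40L\Delta,\qquad \|\hat X(t+1)-\hat X(t)\|\le40L\Delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The values $\hat X(t)$ and $\hat X(t+1)$ involve $b(s)$ only for $t-T<s<t$. All the estimates below refer to the steps that occur in them.

For $r=2^k$, the vector $(A_k-A_{k+1})X$ is an average of differences $X(s)-X(s')$ with $|s-s'|\le5r$. Its norm is therefore at most $5r\Delta$, and Lemma~\ref{lem:blend} applies to $(A_k-A_{k+1})b$.

In the problem defining $Z_*(A_Kb)$, the vector $\Gamma A_KX+(A_K\nu_{11})\mathbf 1$ is a competitor. Hence
\begin{equation}\label{eq:top}
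\|HZ_*(A_Kb)-A_Kb\|\le\Delta/\lambda .
\end{equation}
Apply $H$ to \eqref{eq:est} and use \eqref{eq:calderon}, \eqref{eq:top} and Lemmas~\ref{lem:weights} and~\ref{lem:blend}. For every row,
\[
|(H\hat X(t)-b(t-6))_{ij}|\le\Delta+2\sum_{k<K}\big(2\Delta+5\cdot2^k\Delta\gamma_k(i,j)\big)\le(1+4K+40\ln N)\Delta .
\]
Since $\|b(t-6)-HX(t)\|\le13\Delta$, the first bound follows.

By \eqref{eq:incr}, the $k$th term of \eqref{eq:est} changes in one step by at most $(2/r+1/r)\,5r\Delta=15\Delta$. For the last term, let $Y=Z_*(A_Kb)-\Gamma A_KX$. Then $Y\in\mathcal X$, $|Y_1|\le\Delta$, and $\|\bar RY\|\le2\Delta/\lambda$ by \eqref{eq:top}. From \eqref{eq:kappa} and \eqref{eq:param},
\[
\|Y\|\le\Delta+2\kappa|q_m|\Delta/\lambda\le(1+2^{K+1})\Delta .
\]
So $A_KY$ changes in one step by at most $5\Delta$, while $\Gamma A_K^2X$ changes by at most $3\Delta$. The total is at most $(15K+8)\Delta\le40L\Delta$.
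\end{IEEEproof}

\section{Main Result}

Set $b(t)=0$ for $t<0$, so that $\hat X(0)=0$. For $t\ge0$, the control law is \eqref{eq:est} together with
\begin{equation}\label{eq:law}
b(t)=y(t)+H\hat X(t),\qquad \hat u(t)=\hat X(t)-\hat X(t+1),\qquad u_i(t)=o_i(t)\,\hat u_i(t).
\end{equation}
The signal $b$ is the measured error with the intended effect of past controls removed.

This law respects Assumption~\ref{as:delay}. Suppose that each agent $j$ has computed $\hat X_j(s)$ at step $s-1$, for all $s\le t$. Then each entry of $b(s)$ is known at step $s$ to the agent that measures it. The $k$th term of $\hat X_i(t+1)$ uses $b(s)$ only for $s\le t-5\cdot2^k$, so all rows within distance $5\cdot2^k$ of $i$ are available at step $t$. The same argument covers the last term, because $2^K\ge D$. Since $Z_k(0)=Z_*(0)=0$, this induction also shows that $u_i(t)=0$ when all available entries of $y$ vanish. With exact sensors, \eqref{eq:law} is therefore a distance-based protocol.

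\subsection{Stability Analysis}

The formation is free to rotate. When $p_m\ne p_1$, define its orientation $g$ and its deformation $x$ by
\begin{equation}\label{eq:shape}
g=\frac{\zeta_{m1}(p)}{|\zeta_{m1}(p)|},\qquad x_i=\bar g\,(p_i-p_0)-q_i .
\end{equation}
Then $x\in\mathcal X$, $x_1=\bar ge_0$ and $\zeta_{ij}(p)=g(1+\zeta_{ij}(x))$. The next theorem gives uniform ultimate boundedness for the full nonlinear closed loop.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0>0$ with the following property. Let $(G,q)$ be infinitesimally rigid, let Assumptions~\ref{as:drift}--\ref{as:sense} hold, and apply \eqref{eq:law}. Let $p_m(0)\ne p_1(0)$ and $\Delta_0=\lambda\|Hx(0)\|$. If
\begin{equation}\label{eq:small}
\theta\le\frac{c_0}{L},\qquad \epsilon\le\frac\delta\lambda,\qquad 6\delta+\Delta_0\le\Delta_*:=\frac{c_0}{\lambda\ell\kappa^2L^2},
\end{equation}
then for all $t\ge0$
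\begin{equation}\label{eq:uub}
\max\{\Err(t),\ \|u(t)\|\}\le41L\big(6\delta+2^{-\lfloor t/T\rfloor}\Delta_0\big).
\end{equation}
For $K=\max\{1,\lceil\log_2D\rceil\}$ one has $L\le4\ln N$ and $T\le16D$. With exact sensors, this single protocol satisfies $J(\delta)\le10^3\,\delta\ln N$ for all $\delta\le\Delta_*/6$.
\end{theorem}

\begin{IEEEproof}
We construct a signal $X$ to which Lemma~\ref{lem:est} applies, with $\nu=b-HX$. Put $X(s)=x(0)$ for $s\le0$. Then $\nu(s)=-Hx(0)$ and $\mu(s)\le\Delta_0$ for $s<0$. We prove by induction on $t\ge0$ that $p_m(t)\ne p_1(t)$, that $X$ can be defined up to step $t$ with
\begin{equation}\label{eq:ind1}
Hx(t)=H(X(t)-\hat X(t)),
\end{equation}
and that
\begin{equation}\label{eq:ind2}
\mu(s)\le6\delta+2^{-\lfloor s/T\rfloor-1}\Delta_0\qquad(-T\le s<t).
\end{equation}
These statements hold for $t=0$. Assume them at step $t$, and set
\[
\Delta=6\delta+2^{-\lfloor t/T\rfloor}\Delta_0\le\Delta_*,\qquad \psi=40\kappa L\Delta .
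\]
Quantities without an argument refer to step $t$. Lemma~\ref{lem:est} gives $\|Hx\|\le40L\Delta$ and $\|\hat u\|\le40L\Delta$. Hence $|\zeta_{ij}(x)|\le\psi$ for all $i\ne j$. By \eqref{eq:small} and $\ell\kappa\ge1$,
\begin{equation}\label{eq:psi}
\psi\le40c_0/L,\qquad \lambda\ell\psi^2\le1600\,c_0\Delta .
\end{equation}

\emph{Ranges.} By \eqref{eq:law} and \eqref{eq:ind1}, $\nu=y-Hx$. Every $\zeta\in\mathbb C$ satisfies $0\le|1+\zeta|-1-\re\zeta\le|\zeta|^2/2$. Since $|p_i-p_j|=d_{ij}|1+\zeta_{ij}(x)|$, it follows that
\begin{equation}\label{eq:lin}
|e_{ij}-(\bar Rx)_{ij}|\le\ell\psi^2/2 .
\end{equation}
Thus $\lambda\|\nu_E\|\le\delta+Cc_0\Delta$. For small $c_0$, we also obtain \eqref{eq:uub} at step $t$.

\emph{Bearings.} The unit vector in the direction of $1+\zeta$ is within $2|\zeta|$ of $1$. Therefore $|\bar go_i-1|\le\theta+2\psi\le Cc_0/L$, and
\begin{equation}\label{eq:lead}
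|\nu_{11}|\le\epsilon+(2\theta+2\psi)|x_1|\le\delta+Cc_0\Delta .
\end{equation}

\emph{Motion.} Let $v_i=\bar g\,(u_i+w_i-w_0)$. Then
\[
\|v\|\le41L\Delta,\qquad \|v-\hat u\|\le2\delta+Cc_0\Delta .
\]
Because $\kappa|q_m|\ge1/2$, we have $\|v\|\le3\psi|q_m|$ and $\|x\|\le|x_1|+\psi|q_m|\le3\psi|q_m|$. The number
\[
\bar g\,\zeta_{m1}(p(t+1))=1+\zeta_{m1}(x)+\zeta_{m1}(v)
\]
is thus within $7\psi$ of $1$. For small $c_0$ it is nonzero, and its argument $\alpha$ satisfies $|\alpha|\le C\psi$. So $p_m(t+1)\ne p_1(t+1)$ and $g(t+1)=e^{\ii\alpha}g$. Consequently
\[
x(t+1)=e^{-\ii\alpha}(q+x+v)-q=x+v-\ii\alpha q+\eta,\qquad \|\eta\|\le\tfrac12\alpha^2|q_m|+|\alpha|\,\|x+v\| .
\]
Since $\zeta_{m1}(x)$ is real, we also have $|\alpha|\le C\|v\|/|q_m|$. This gives $\|\eta\|\le C\psi\|v\|\le Cc_0\Delta$.

Define $X(t+1)=X(t)+v-\hat u+\eta$. Since $H(\ii q)=0$, identity \eqref{eq:ind1} holds at step $t+1$. For small $c_0$, the three estimates give
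\[
\mu(t)\le2\delta+Cc_0\Delta\le3\delta+\Delta/2=6\delta+2^{-\lfloor t/T\rfloor-1}\Delta_0 .
\]
This is \eqref{eq:ind2} for $s=t$, and the induction is complete. The last assertions of the theorem follow from $2^K\le2D\le2N$ and $N\ge3$.
\end{IEEEproof}

\begin{dis}
With exact ranges and the above choice of $K$, the conditioning of the framework affects neither the ultimate bound nor the decay rate. It determines how small the drift and the initial deformation must be, and it enters the transient through $\lambda$. If $K=\lceil\log_2\max\{2,D,\kappa|q_m|\}\rceil$, then $\lambda=1$ and range errors $\epsilon=\delta$ are allowed. By Lemma~\ref{lem:kappa}, the ultimate bound under \eqref{eq:small} is then $C\delta\ln\big(N+N|q_m|/(s_0\underline\sigma)\big)$. These bounds concern the controlled distances. For other pairs, the proof gives $|\zeta_{ij}(x)|\le\psi<1$, which excludes collisions at the sampling instants. We have not optimized the constants.
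\end{dis}

\begin{remark}\label{rem:second}
Theorem~\ref{thm:upper} applies to agents of the type considered in \cite{AS}, with known control direction and an added unmatched drift. In continuous time $\mathsf t$, let an agent obey
\[
\dot p=v+d(\mathsf t),\qquad \dot v=\mathsf f(p,v,\mathsf t)+\mathsf g(p,v)\,\mathsf u+\mathsf h\big(p(\mathsf t-\tau_i),v(\mathsf t-\tau_i)\big).
\]
Here $|d|\le\rho$, the delay $\tau_i$ and the locally Lipschitz functions $\mathsf f,\mathsf g,\mathsf h$ are unknown, and $\mathsf g$ is symmetric with $\mathsf g\succeq\underline gI$, $\underline g>0$. Assume that $\rho$ is known, $v$ is measured in a nonrotating frame, $v(0)=0$, and the initial history is continuous.

At each step, extend a $C^2$ reference $\varpi$, with $\varpi(0)=0$, by a rest-to-rest move of displacement $u_i(t)$ and duration $\tau$. Following the funnel technique of \cite{funnel}, put
\[
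z=\int_0^{\mathsf t}v-\varpi,\qquad s=\dot z+z/\tau,\qquad \mathsf u=-\frac{s}{\rho^2-|s|^2}.
\]
While $|s|<\rho$, one has $|z|\le\rho\tau$, and the state is bounded on bounded intervals. On such an interval, $s^T\dot s\le M|s|-\underline g|s|^2/(\rho^2-|s|^2)$ for some $M$. Hence $|s|$ stays away from $\rho$, and the solution is global. The sampled positions satisfy \eqref{eq:plant} with $\delta=3\rho\tau$, if the speed of the target is at most $\rho$. With exact ranges and under \eqref{eq:small}, the errors at the sampling instants are ultimately at most $C\rho\tau\ln N$.
\end{remark}

\subsection{Optimality of the Logarithmic Bound}

A drift that is uniform over a ball cannot be noticed at its center until news arrives from its boundary.

\begin{lemma}\label{lem:cone}
Consider two runs of a protocol with the same initial state and the same drifts before step $s$. Let $1\notin B(i,h)$. Suppose that, for $s\le t<s+h$, the drifts differ by one vector $a(t)$ at all agents of $B(i,h)$. Then the two values of $p_i(s+h)$ differ by $\sum_{t=s}^{s+h-1}a(t)$.
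\end{lemma}
\begin{IEEEproof}
We show by induction on $n\le h$ that the positions at step $s+n$ differ by $\sum_{t=s}^{s+n-1}a(t)$ on all of $B(i,h-n)$. This is clear for $n=0$. Let $k\in B(i,h-n-1)$. Samples taken up to step $s$ agree in the two runs. A sample taken at a step $s+n'>s$ and available to $k$ at step $s+n$ comes from an agent $j\in B(i,h-n'-1)$. This agent is not the leader, and it lies in $B(i,h-n')$ together with its neighbors. By the induction hypothesis, its relative positions agree in the two runs. So $u_k(s+n)$ agrees as well, and \eqref{eq:plant} completes the step.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Suppose that $(G,q)$ contains a family of triangles with all angles at least $\alpha_0>0$, any two of which meet in a common side, in a common vertex, or not at all. Suppose that the union of the filled triangles contains a segment of length $2^{M+4}\ell$, where $M\ge1$ is an integer. Then every protocol satisfies
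\[
J(\delta)\ge\frac{s_0\sin^2\alpha_0}{12\,\ell}\,M\delta\qquad\text{for all }\delta>0 .
\]
\end{theorem}
\begin{IEEEproof}
Keep the target at rest and let $t_*=2^M$. Take the quarter of the segment at the end farther from $q_1$. It has length $4\ell t_*$, and its distance from $q_1$ is at least $4\ell t_*$. For a given run, let $F$ be the continuous map that is affine on each triangle and sends $q_i$ to $p_i(t_*)$.

We claim that for $k=0,\dots,M$ and $h=2^{M-k}$ there are an admissible drift, vanishing from step $t_*-h$ on, and a subsegment $[a,b]$ of this quarter, of length $4\ell h$, such that
\begin{equation}\label{eq:stretch}
|F(b)-F(a)|\ge\Big(1+\frac{k\delta}{4\ell}\Big)|b-a| .
\end{equation}
For $k=0$ take zero drift. Suppose that the claim holds for some $k<M$, so that $h\ge2$. The closed discs of radius $3\ell h/2$ about $a$ and $b$ are disjoint and avoid $q_1$. If $i$ is a vertex of a triangle containing $a$, then $|q_j-a|\le\ell(h+1)\le3\ell h/2$ for all $j\in B(i,h)$. The same holds at $b$.

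Let $v$ be the unit vector along $F(b)-F(a)$. During the steps $t_*-h\le t<t_*-h/2$, give the drift $-\delta v$ to the agents $j$ with $q_j$ in the disc about $a$, and $+\delta v$ to those with $q_j$ in the disc about $b$. By Lemma~\ref{lem:cone}, $F(a)$ and $F(b)$ move by exactly $-\delta hv/2$ and $+\delta hv/2$. The stretch factor of $[a,b]$ therefore increases by $\delta/(4\ell)$. By the triangle inequality, one half of $[a,b]$ has at least the same stretch factor. This proves the claim.

By \eqref{eq:stretch} with $k=M$, the linear part $F'$ of $F$ on some triangle satisfies $|F'v|\ge1+M\delta/(4\ell)$ for some unit vector $v$. Put $\varepsilon=\Err(t_*)/s_0$. On the unit vectors along the three sides, the quadratic form $|F'z|^2-|z|^2$ has modulus at most $2\varepsilon+\varepsilon^2$. Let these vectors have arguments $\vartheta_1,\vartheta_2,\vartheta_3$. By Lagrange interpolation, the value of the form at $e^{\ii\vartheta}$ is the combination of these three values with coefficients $\prod_{l\ne j}\sin(\vartheta-\vartheta_l)/\sin(\vartheta_j-\vartheta_l)$. With $A=3/\sin^2\alpha_0$, we obtain
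\[
|F'v|^2\le1+A(2\varepsilon+\varepsilon^2)\le(1+A\varepsilon)^2 .
\]
Hence $A\varepsilon\ge M\delta/(4\ell)$, which is the assertion.
\end{IEEEproof}

\begin{dis}
Consider families in which $\ell/s_0$ and $1/\alpha_0$ are bounded and the segment is longer than $\ell$ by a fixed positive power of $N$. Straight triangulated strips, which are minimally rigid, and hexagonal patches of the triangular lattice are examples. For such families, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal small-signal gain has exact order $\ln N$. Displacement-based control with a perfect compass can improve on \eqref{eq:law} there by at most a constant factor.
\end{dis}

\section{Comparison with Differentiable Control Laws}\label{sec:smooth}

The maps $Z_k$ are positively homogeneous but in general nonlinear. This section shows that a differentiable distance-based law cannot always match them.

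\begin{example}\label{ex:mesh}
Let $\varphi_h=\pi/8$ for odd $h$ and $\varphi_h=3\pi/8$ for even $h$. The agents are the pairs of integers $(h,y)$ with $h,y\ge0$ and $h+y\le n$. The leader is $(0,0)$, and
\[
q_{h,y}=y+\sum_{s=1}^h e^{\ii\varphi_s}\cos\varphi_s .
\]
For $h\ge1$, join $(h,y)$ to its two \emph{parents} $(h-1,y)$ and $(h-1,y+1)$. These edges have the perpendicular directions $e^{\ii\varphi_h}$ and $\ii e^{\ii\varphi_h}$. Also join consecutive agents within layer $h=0$ and within layer $h=1$.

These two layers form a strip of right triangles with smallest angle $\pi/8$. Every further agent is attached by two perpendicular edges. So the framework is infinitesimally and minimally rigid. It has $N=(n+1)(n+2)/2$ agents, degrees at most six, $\ell=1$ and $s_0\ge1/3$.
\end{example}

\begin{theorem}\label{thm:smooth}
For the formation of Example~\ref{ex:mesh} and all sufficiently large $n$:

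i) every protocol has $J(\delta)\ge c\,\delta\ln N$, and there is a distance-based protocol with $J(\delta)\le C\delta\ln N$ for all sufficiently small $\delta$;

ii) every differentiable distance-based protocol has
\[
\liminf_{\delta\to0}J(\delta)/\delta\ge cN^{1/4}.
\]
\end{theorem}

\begin{IEEEproof}
Part i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since the strip contains a segment of length $n$. For ii), we use real coordinates in the plane and extend real-linear maps to fields with values in $\mathbb C^2$. Let $r=\lfloor n/100\rfloor$. Shift the labels so that the agent $(\lfloor n/3\rfloor,\lfloor n/3\rfloor)$ becomes $(0,0)$. The box $|h|,|y|\le10r$ then lies in the mesh and avoids the strip.

\emph{Step 1: the linearized loop ignores local flexes.} Keep the target at rest and apply a constant drift $\delta w$. By the chain rule, $p(t)=q+\delta x(t)+o(\delta)$, with $x(t)$ linear in $w$. Write $x(r)=rPw$. The rows of $\bar R$ are independent. Hence the histories on which a given set of distance errors vanishes form a manifold near the rest trajectory, and its tangent space is given by the corresponding equations $(\bar Rx(s))_{jk}=0$. A distance-based control $u_i(t)$ that has no data from the leader vanishes on such a manifold. Its derivative therefore vanishes whenever the available entries of $\bar Rx(s)$ do.

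Suppose that $B(i,r)$ avoids the leader and that $\bar Rw$ vanishes on the edges inside it. The induction of Lemma~\ref{lem:cone} now gives $x(t)=tw$ on $B(i,r-t)$. Thus
\begin{equation}\label{eq:fix}
(Pw)_i=w_i .
\end{equation}

\emph{Step 2: flexes propagate unitarily.} Let $\Pi_h$ be the orthogonal projection onto the direction of the edge from $(h-1,y)$ to $(h,y)$, extended with period two to all $h\in\mathbb Z$. The operator
\[
(U_hf)(y)=\Pi_hf(y)+(I-\Pi_h)f(y+1)
\]
is unitary on $\ell^2(\mathbb Z;\mathbb C^2)$. Write $x_h$ for layer $h$ of a field $x$, extended by zero outside the mesh, and put $(\mathcal Rx)_h=x_h-U_hx_{h-1}$. At an agent $i$ of the box, the coordinates of $\mathcal Rx$ in an orthonormal basis are the entries of $\bar Rx$ on the two edges to the parents of $i$.

Let $S=\mathcal RP$, with $2\times2$ blocks $S_{ij}$. Put
\[
\mathcal I=\{(h,y):-r<h\le r+1,\ |y|\le4r\},\qquad \Sigma=\max_{i\in\mathcal I}\sum_j\|S_{ij}\|_F ,
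\]
where $\|\cdot\|_F$ is the Frobenius norm. At a maximizing $i$, one of the two parent edges carries at least half of this sum. Choosing unit vectors $w_j$ aligned with its row gives
\begin{equation}\label{eq:gain}
\liminf_{\delta\to0}J(\delta)/\delta\ge r\Sigma/2 .
\end{equation}
It remains to prove that $\Sigma\ge cr^{-1/2}$.

\emph{Step 3: a flux identity.} Call a field $f$ on $\mathbb Z^2$ a \emph{flex} if $f_h=U_hf_{h-1}$ for all $h$. A flex is determined by $f_0$. Suppose that $f_0$ is supported in $[-2r,2r]$. Then $f_h$ is supported in $[-4r,4r]$ for $|h|\le r+1$. Split the restriction of $f$ to the mesh as $f^++f^-$, where $f^+$ is supported on $h>0$ and $f^-$ on $h\le0$. Let $x=Pf^+$. For $|y|\le4r$, \eqref{eq:fix} gives $x_{-r}(y)=0$ and $x_{r+1}(y)=f_{r+1}(y)$. By unitarity,
\[
\|f_0\|_2^2=\sum_{h=-r+1}^{r+1}\big(\langle f_h,x_h\rangle-\langle f_{h-1},x_{h-1}\rangle\big)=\sum_{h=-r+1}^{r+1}\langle f_h,(Sf^+)_h\rangle .
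\]
Also by \eqref{eq:fix}, $P(f^++f^-)=f$ at the agents of $\mathcal I$ and their parents, so $Sf^+=-Sf^-$ on $\mathcal I$. Using this for $h>0$, we find
\begin{equation}\label{eq:flux}
\|f_0\|_2^2=\sum_{i\in\mathcal I}\ \sum_{j\text{ opposite to }i}\pm f(i)^*S_{ij}f(j).
\end{equation}
Here $j=(h',y')$ is \emph{opposite} to $i=(h,y)$ if exactly one of $h,h'$ is positive. The sign depends only on $i$.

\emph{Step 4: dispersion.} On the mode $e^{\ii y\xi}$, the operator $U_h$ acts by the matrix $\hat U_h(\xi)=\Pi_h+e^{\ii\xi}(I-\Pi_h)$. The ranges of $\Pi_1$ and $\Pi_2$ meet at the angle $\pi/4$. So $\hat U_2\hat U_1$ has determinant $e^{2\ii\xi}$ and trace $(1+e^{\ii\xi})^2/2$. Its eigenvalues are
\[
e^{\ii(\xi\pm\omega(\xi))},\qquad \cos\omega(\xi)=\cos^2(\xi/2).
\]
At $\xi=\pi$ we have $\omega=\pi/2$ and $\omega''=-1/2$. Fix a short interval $I_0$ about $\pi$ on which the eigenvalues are simple and $\Omega(\xi)=\xi+\omega(\xi)$ satisfies $\Omega''\le-1/4$. Fix a smooth function $a\not\equiv0$, supported inside $I_0$, with $\hat U_2\hat U_1a=e^{\ii\Omega}a$. Put $a_h=a$ for even $h$ and $a_h=\hat U_1a$ for odd $h$. Then
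\[
F_h(y)=\int e^{\ii(y\xi+\lfloor h/2\rfloor\Omega(\xi))}a_h(\xi)\,d\xi
\]
is a flex. Let $f$ be the flex whose layer $f_0$ is the restriction of $F_0$ to $[-r,r]$. Since $a$ is smooth and the $U_h$ are unitary, $\|f_h-F_h\|_2\le C/r$ for every $h$, and $\|f_0\|_2\ge c$ for large $r$.

Let $\chi(z)=\max\{0,1-|z|/r\}$ for $z\in\mathbb Z$. For $i=(h,y)\in\mathcal I$ and an opposite $j=(h',y')$, define
\[
\Theta_{ji}=\sum_z\chi(z)\,f_{h'}(y'-z)\,f_h(y-z)^* .
\]
We claim that
\begin{equation}\label{eq:disp}
\|\Theta_{ji}\|_F\le C(1+|h|)^{-1/2}.
\end{equation}
By the Cauchy--Schwarz inequality, replacing $f$ by $F$ changes $\Theta_{ji}$ by at most $C/r$. After this replacement, the sum equals
\[
\int\hat\chi(\eta)\int e^{\ii\Phi_\eta(\xi)}\,a_{h'}(\xi)\,a_h(\xi-\eta)^*\,d\xi\,d\eta,
\]
where
\[
\Phi_\eta(\xi)=y'\xi-y(\xi-\eta)+\lfloor h'/2\rfloor\Omega(\xi)-\lfloor h/2\rfloor\Omega(\xi-\eta).
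\]
The Fej\'er kernel $\hat\chi(\eta)=\sum_z\chi(z)e^{-\ii z\eta}$ is nonnegative and has integral $2\pi$ over a period. Because $i$ and $j$ are opposite, $\lfloor h'/2\rfloor$ and $-\lfloor h/2\rfloor$ are both nonnegative or both nonpositive. Hence $|\Phi_\eta''|\ge|\lfloor h/2\rfloor|/4$ on $I_0\cap(I_0+\eta)$. Lemma~\ref{lem:vdc}, or the trivial bound when $\lfloor h/2\rfloor=0$, proves \eqref{eq:disp}.

Finally, apply \eqref{eq:flux} to the translates $f_h(\cdot-z)$, $|z|<r$, and sum with the weights $\chi(z)$, whose total is $r$. This gives
\[
cr\le\sum_{i\in\mathcal I}\ \sum_{j\text{ opposite to }i}|\operatorname{tr}(S_{ij}\Theta_{ji})|
\le C\Sigma\,(8r+1)\sum_{|h|\le r+1}(1+|h|)^{-1/2}\le C\Sigma\,r^{3/2}.
\]
So $\Sigma\ge cr^{-1/2}$. By \eqref{eq:gain}, the gain is at least $c\sqrt r\ge cN^{1/4}$.
\end{IEEEproof}

\begin{remark}
From layer to layer, the flexes of Example~\ref{ex:mesh} evolve like the Hadamard quantum walk \cite{walk}, whose dispersion is well known. The proof uses only drifts that are constant in time. It places no restriction on the memory, the time dependence or the tuning of the protocol.
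\end{remark}

The example is extremal up to a logarithmic factor when $\ell/s_0$ is bounded.

\begin{theorem}\label{thm:linear}
Every infinitesimally and minimally rigid formation admits a differentiable distance-based protocol with
\[
\limsup_{\delta\to0}J(\delta)/\delta\le C(\ell/s_0)^{1/2}N^{1/4}\ln N .
\]
\end{theorem}
\begin{IEEEproof}
We replace \eqref{eq:local} by a linear rule. Given $a$ and $r=2^k$, choose the integer $\varrho\in[2r,3r)$ for which the fewest agents are at distance exactly $\varrho$ from $a$. By disc packing, their number is at most
\[
\frac{|B(a,3r)|}{r}\le\min\Big\{\frac{Cr\ell^2}{s_0^2},\ \frac Nr\Big\}\le C\,\frac{\ell}{s_0}\sqrt N .
\]
Let $B=B(a,\varrho)$. An element of $\ker H_B$ that vanishes at these agents extends by zero to an element of the line $\ker H$. Hence $\dim\ker H_B\le C(\ell/s_0)\sqrt N$. By Lemma~\ref{lem:ks}, there is a projection $Q$ of $(\mathbb C^B,\|\cdot\|)$ onto $\ker H_B$ with $\|I-Q\|\le\Lambda:=C(\ell/s_0)^{1/2}N^{1/4}$.

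By minimal rigidity, $H$ and $H_B$ are onto. Let $z^a$ be the unique solution of $H_Bz=\beta_B$, $Qz=0$. Keep \eqref{eq:blend}, \eqref{eq:est} and \eqref{eq:law}, with exact sensors. The maps $Z_k$ and $Z_*$ are now linear, and $Z_k(\beta)_i$ uses rows within distance $5r$ of $i$. The resulting protocol therefore respects Assumption~\ref{as:delay}, and it is distance-based and differentiable.

Let $C'$ denote constants that depend on the framework. If $\beta=HW+\nu$, then $\|z^a\|\le\Lambda\|W\|+C'\|\nu\|$, and the first sum in \eqref{eq:comm} vanishes. The proof of Lemma~\ref{lem:est} now gives \eqref{eq:estbound} with $L$ replaced by some framework-dependent $L'\ge L$. It also gives the sharper bound
\begin{equation}\label{eq:sharper}
\|H(X(t)-\hat X(t))\|\le C\Lambda\Delta\ln N+C'\max_{t-T\le s<t}\|\nu(s)\| .
\end{equation}
The proof of Theorem~\ref{thm:upper} uses the estimator only through \eqref{eq:estbound}. Run it with $L'$ in place of $L$ and with $\theta=\epsilon=\Delta_0=0$. For small $\delta$ it yields $\mu\le6\delta$ at all steps. By \eqref{eq:lin} and \eqref{eq:lead}, it also yields $\|\nu\|\le C'\delta^2$ and $\Err\le\|Hx\|+C'\delta^2$. Substituting in \eqref{eq:ind1} and \eqref{eq:sharper} gives $J(\delta)\le C\Lambda\delta\ln N+C'\delta^2$.
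\end{IEEEproof}

\section{Conclusion}

The effect of link delays on planar rigid formations has been determined for small disturbances, in a sampled model with unrestricted messages. With exact ranges, every infinitesimally rigid formation can track a target with distance errors of order $\delta\ln N$, and its conditioning limits the admissible size of $\delta$ but not the gain. Long, well-shaped triangulated formations require this order. Among minimally rigid formations with bounded edges and separated agents, the best differentiable distance-based laws have a worst-case gain of order $N^{1/4}$, up to a logarithmic factor.

The proposed controller moves the agents by up to $C\delta\ln N$ per step and exchanges large messages. It remains open whether the logarithmic error bound can be kept with moves of size $C\delta$, with short messages, or for drifts whose size does not depend on the conditioning.

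\end{document}
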